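# The memory cost of calibration and of independent errors in region prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk showed that, for any given distribution $P$ of examples with finitely many labels, there is a randomised Transductive Confidence Machine whose long-run frequency of uncertain predictions under $P$ is the least possible for a well-calibrated predictor. Under every i.i.d. distribution its errors are independent and have the nominal probability. Its memory, however, grows without bound.

We determine how much memory a randomised predictor designed for $P$ needs in order to come within $\epsilon$ of the optimal frequency, simultaneously at all significance levels above a small positive constant. If only long-run calibration under every i.i.d. distribution is required, and the predictor has no clock, the answer is $\log_2(1/\epsilon)+O(1)$ bits. If the p-values must be exactly independent and uniform, the answer is $\Theta(\epsilon^{-1/2})$ bits, with or without a clock. Both upper bounds hold for every $P$. The first lower bound holds unless $P(y\mid x)$ is almost surely constant, and the second whenever the law of $\max_y P(y\mid x)$ has a non-zero absolutely continuous part. In the latter case independence of errors takes exponentially more memory than calibration.

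## 1 Region predictors with finite memory

Examples $z_n=(x_n,y_n)$ are drawn independently from a distribution on $\mathbf Z=\mathbf X\times\mathbf Y$, where $\mathbf X$ is a measurable space and $\mathbf Y$ is a finite set of at least two labels. We work in the on-line setting of [12], with one restriction: all that Predictor carries from one trial to the next is a *state* from a fixed finite set.

> $s_0:=$ the initial state
>
> FOR $n=1,2,\dots$:
>
> &emsp;Predictor receives $x_n$ and a random number $\tau_n$
>
> &emsp;Predictor computes regions $\Gamma_n^\delta\subseteq\mathbf Y$, $\delta\in(0,1)$, from $(s_{n-1},x_n,\tau_n)$
>
> &emsp;Predictor receives $y_n$
>
> &emsp;Predictor computes $s_n$ from $(s_{n-1},x_n,y_n,\tau_n)$
>
> END FOR.

The $\tau_n$ are uniform on $[0,1)$ and independent of each other and of the examples; we freely split each into several independent random numbers. The regions must shrink as the *significance level* $\delta$ grows. Apart from this, "computes" means applying any measurable function, so memory between trials is the only resource counted.

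A predictor is *clocked* if these functions may depend on $n$, and *unclocked* if they may not. An *$m$-state* predictor has at most $m$ states, and a *$b$-bit* predictor has at most $2^b$.

Let $\mathrm{err}_n^\delta$ be the indicator of $y_n\notin\Gamma_n^\delta$, and $\mathrm{unc}_n^\delta$ that of an *uncertain* prediction, $|\Gamma_n^\delta|>1$. Their sums over the first $n$ trials are $\mathrm{Err}_n^\delta$ and $\mathrm{Unc}_n^\delta$. We consider three increasingly strong kinds of validity, each required under **every** distribution $Q$ of the examples. A predictor is

- *universally well-calibrated* if $\limsup_n\mathrm{Err}_n^\delta/n\le\delta$ a.s. for each $\delta$;
- *perfectly calibrated* if $\mathrm{Err}_n^\delta/n\to\delta$ a.s. for each $\delta$;
- *exact* if, for every sequence $\delta_1,\delta_2,\dots$, the variables $\mathrm{err}_n^{\delta_n}$ are independent with means $\delta_n$.

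The predictors we construct have the form $\Gamma_n^\delta=\{y:p_n(y)>\delta\}$. Such a predictor is exact when its *p-values* $p_n(y_n)$ are independent and uniform. The *trivial* predictor, $p_n(y):=\tau_n$, is exact and has one state.

Efficiency is measured under a single distribution $P$, known when the predictor is designed. The *performance curve* $\mathbf P(\delta)$ is the least constant that bounds $\limsup_n\mathrm{Unc}_n^\delta/n$ almost surely under $P$. Following [12], put

$$f(x):=\max_yP(y\mid x),\qquad F(\beta):=P\{f\le\beta\},\qquad \delta_0:=\mathbb E(1-f),$$

and define the *success curve*

$$\mathbf S(\delta):=\inf\Big\{B\in[0,1]:\int_0^1(F(\beta)-B)^+\,d\beta\le\delta\Big\}.$$

It is convex, continuous and non-increasing, and it vanishes from the *critical significance level* $\delta_0$ onwards ([12], Lemma 2).

Theorems 1r and 2r of [12] say that $\mathbf P\ge\mathbf S$ for every predictor that is well-calibrated under $P$, and that a randomised Transductive Confidence Machine (TCM) attains $\mathbf P=\mathbf S$. Randomised TCMs, now called smoothed conformal predictors, are exact [13, 15]. The Bayesian predictor of [12] attains $\mathbf S$ with no memory, but need not be calibrated when $Q\ne P$. The TCM ranks each new example among all earlier ones. We ask how much of this memory is needed.

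Later work removed the need to know $P$ [14], and found the cost in efficiency of requiring calibration on every data sequence [6, 10]. Neither line restricts memory.

Several methods do economise on memory. Adaptive conformal inference [5] keeps one real number for one significance level. Zhang, Lu and Yang [16] serve all levels for $T$ trials with memory $O(\sqrt T)$ and bound the regret in quantile loss. Quantile sketches estimate ranks to within a fraction $\epsilon$ of the stream, for which their size must be at least of order $1/\epsilon$ [8]. None of these guarantees includes exactness.

Our model of memory is the classical one from finite-memory statistics [4, 7, 9], surveyed in [1]. We know of no earlier memory lower bounds for the three kinds of validity above.

## 2 Well-calibrated region predictors

Call $P$ *degenerate* if the random variable $P(y\mid x)$, where $(x,y)\sim P$, is almost surely constant. This means that, for some $j$, almost every object has exactly $j$ possible labels, all equally likely.

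For degenerate $P$, two states give perfect calibration and $\mathbf P=\mathbf S$. In the first state, choose one of the $j$ labels at random and give it a p-value uniform on $[\delta_0,1]$; give all other labels a common p-value uniform on $[0,\delta_0]$. At the first example that does not fit this description of $P$, switch permanently to the trivial predictor.

For every other $P$, an unclocked finite-state predictor must lose at the critical level. Put $\theta:=1-\delta_0$ and

$$\kappa:=\theta\,\mathbb E\big(\theta-P(y\mid x)\big)^+-\mathbb E\big[f(\theta-f)^+\big].$$

**Theorem 1** *If $P$ is not degenerate, then $\kappa>0$, and every universally well-calibrated unclocked $m$-state predictor satisfies*

$$\mathbf P(\delta_0)\ge\mathbf S(\delta_0)+\frac{\kappa}{e\,(m+|\mathbf Y|)}.$$

The order $1/m$ can be attained at all significance levels at once.

**Theorem 2** *For every $P$ and $m\ge1$ there is a perfectly calibrated unclocked $m$-state predictor with*

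$$\mathbf P(\delta)\le\mathbf S(\delta)+\frac{4000}{\delta m}\qquad\text{for all }\delta\in(0,1).$$

This predictor has too few states to hold even a coarse histogram of the data. It measures one feature of $Q$ at a time and then overcorrects for that feature during a long period. The periods are chosen so that all biases cancel exactly in the long run. Convergence may be very slow, and we make no claim about its speed.

Theorem 1 fails for clocked predictors. This follows from Cover's idea [4] of testing hypotheses by waiting for long runs.

**Proposition 1** *For every $P$ there is a perfectly calibrated clocked $3$-bit predictor with $\mathbf P=\mathbf S$.*

## 3 Exact region predictors

Long periods of overcorrection make the errors dependent. Our main result shows that removing the dependence requires much more memory, and that a clock does not help.

Call $F$ *non-singular* if $F'>0$ on a set of positive Lebesgue measure. This holds, for example, when $f(x)$ has a density.

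**Theorem 3** *Suppose $F$ is non-singular. There is $c>0$, depending only on $P$, with the following property. For every integer $b\ge1$, every exact $b$-bit predictor, clocked or not, and every $T\ge b/c$, there is $\delta\in[c,\delta_0]$ such that, under $P$,*

$$\frac{\mathbb E\,\mathrm{Unc}_T^\delta}{T}\ge\mathbf S(\delta)+\frac c{b^2}.$$

*Moreover, $\mathbf P(\delta)\ge\mathbf S(\delta)+c/b^2$ for some $\delta\in[c,\delta_0]$.*

In particular, for such $P$ no exact predictor with bounded memory attains the success curve.

The proof uses less than exactness. It needs pairwise independence of errors at different trials under $P$, and correct error probabilities under $P$ and its reweightings by functions of the object.

The idea is to split the objects into $k$ groups by their predictability $f$. Correct error probabilities force the predictor to compensate later for each object that it sees now. Independence prevents it from doing so in bursts, and efficiency prevents it from doing so within $k$ trials. Its state must therefore record a constant amount of information per group.

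**Theorem 4** *For every $P$ and every integer $b\ge1$ there is an exact unclocked $b$-bit predictor with*

$$\mathbf P(\delta)\le\mathbf S(\delta)+\frac{4000}{\delta b^2}\qquad\text{for all }\delta\in(0,1).$$

Suppose $F$ is non-singular, so that $P$ is not degenerate, and fix $\delta_*\in(0,c]$. As $\epsilon\to0$, the least number of bits that achieves $\mathbf P\le\mathbf S+\epsilon$ on $[\delta_*,1)$ is as follows. The implied constants depend on $P$ and $\delta_*$.

| Validity | Unclocked | Clocked |
|---|---|---|
| universally well-calibrated, or perfectly calibrated | $\log_2(1/\epsilon)+O(1)$ | at most $3$ |
| exact | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-1/2})$ |

Theorem 3 needs some condition on $F$. If $f$ takes finitely many values, the predictor of the next section uses only $O(\log^2(1/\epsilon))$ bits.

## 4 An exact predictor built from counters

We first put the strangeness measure of [12] on a uniform scale. Let $\rho:=1-f$, let $\rho^*$ be the non-decreasing quantile function of $\rho(x)$ under $P$, and let $R(v):=\int_0^v\rho^*$. Fix a measurable $\hat y(x)\in\arg\max_yP(y\mid x)$. For an object $x$ and a random number $t$, put

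$$v:=P\{\rho<\rho(x)\}+t\,P\{\rho=\rho(x)\},\qquad u:=R(v).$$

The *score* of $(x,y)$ is

$$U:=\begin{cases}u&\text{if }y\ne\hat y(x),\\ \delta_0+(1-\delta_0)t&\text{if }y=\hat y(x).\end{cases}$$

By Lemma 1 in the appendix, $U$ is uniform under $P$, and there is a probability measure $\mu$ on $[0,\delta_0]$ with

$$\mathbf S(\delta)=\int_{w>\delta}(1-\delta/w)\,\mu(dw).\tag{1}$$

The measure $\mu$ records where the success curve bends.

A *dyadic interval* is a set $I=[j2^{-i},(j+1)2^{-i})\subseteq[0,1)$. Its length is $|I|$, and it is the *parent* of its left and right halves $I^-$ and $I^+$. A *tree* is a finite set of dyadic intervals closed under taking parents. Its *cells* are the maximal dyadic intervals that do not belong to it; they partition $[0,1)$. We use the adaptive subdivision of Birman and Solomyak [2]:

$$\mathcal T_k:=\{I:|I|\,\mu(I)>2^{-k}\},\qquad k=0,1,\dots$$

Fix $N\ge1$. For $I\in\mathcal T_N$ put $c_I:=\#\{k\le N:I\in\mathcal T_k\}$ and $\ell_I:=4^{c_I}$. Attach to $I$ a counter $K\in\{0,\dots,\ell_I-1\}$. On receiving a binary digit $\xi$, the counter tosses a fair coin $\zeta\in\{0,1\}$ and acts as follows:

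- if $0<K+\xi<\ell_I$, it outputs $\xi$ and moves to $K+\xi-\zeta$;
- otherwise it outputs $\zeta$ and does not move.

Suppose a score lies in a cell of $\mathcal T_N$ of length $2^{-d}$. Feed its first $d$ binary digits to the counters of the $d$ intervals of $\mathcal T_N$ that contain it, starting from $[0,1)$. The $d$ outputs are the digits of a dyadic interval of length $2^{-d}$, and the p-value is drawn uniformly from that interval.

At each trial this is done for every candidate label, with the same random numbers. Only the counter moves for the true label are kept.

The counters are initialised one after another during a *warm-up*, in which the trivial predictor is used. To initialise the counter of $I$, start from $(r,K)=(1,0)$. Whenever the observed score falls in $I$, let $\xi$ be the indicator that it falls in $I^+$, and put $j:=K+\xi$. If $0<j<r$, then with probability $1/2$ set $(r,K):=(r-1,j-1)$. In all other cases set $(r,K):=(r+1,j)$. Stop when $r=\ell_I$.

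In equilibrium the output of a counter is independent of its new value. This is a discrete form of Burke's theorem on queues [3], and it is close in spirit to the on-line compression models of [15]. The warm-up produces the equilibrium exactly, without knowledge of $Q$. It is the random-walk construction behind Pitman's theorem [11].

## 5 Conclusion

The asymptotically optimal TCM of [12] is both calibrated and exact. For non-singular $F$ these two properties have very different memory costs, and we have found the order of each. Three questions remain open.

- Deterministic TCMs are conservative: their p-values dominate independent uniform variables. Does Theorem 3 extend to conservative predictors?
- For singular $F$, is $\sum_{k\le N}|\mathcal T_k|$, where $2^{-N}\approx\epsilon$, close to the least memory of an exact predictor?
- Our upper bounds concern long-run frequencies. How much memory does calibration need if a given accuracy must be reached within a given number of trials?

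## Appendix: Proofs

Probabilities and expectations refer to $P$ unless another distribution is named.

The states of an unclocked predictor form a finite Markov chain. On the event that the chain enters a closed communicating class with stationary law $\pi$, the frequencies of errors and of uncertain predictions converge a.s. to the $\pi$-averages of their probabilities in each state. This follows from the ergodic theorem and the martingale strong law, and we use it without further comment.

### Scores and trees

**Lemma 1**

1. *Under $P$, the score $U$ is uniform on $[0,1)$, and $\mathbb P\{u>\delta\}=\mathbf S(\delta)$.*
2. *Representation (1) holds. Consequently $u$ is distributed as $WV$, where $W\sim\mu$ and $V$ is uniform and independent of $W$.*
3. *If $\delta(\beta):=\mathbb E[\rho\,1_{\{f>\beta\}}]$, then $\mathbf S(\delta(\beta))\le F(\beta)$.*

**Proof** The variable $v$ is uniform and $\rho(x)=\rho^*(v)$ a.s. Given $x$ and $t$, the event $y\ne\hat y(x)$ has probability $\rho^*(v)$. The map $R$ sends the measure $\rho^*(v)\,dv$ to Lebesgue measure on $[0,\delta_0]$. The event $y=\hat y(x)$ has probability $1-\delta_0$ and is independent of $t$. Hence $U$ is uniform.

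The number $(F(\beta)-B)^+$ is the length of $\{v\le1-B:\rho^*(v)\ge1-\beta\}$. By Fubini's theorem its integral over $\beta$ is $R(1-B)$. Therefore

$$\mathbf S(\delta)=\inf\{B:R(1-B)\le\delta\}=\mathbb P\{R(v)>\delta\}.$$

This proves part 1. It also proves part 3, since $R(1-F(\beta))=\delta(\beta)$.

Part 2 is Khinchine's representation of a monotone density. Let the measure $\nu$ on $(0,\delta_0]$ be the second derivative of the convex function $\mathbf S$, so that $\mathbf S(\delta)=\int(w-\delta)^+\nu(dw)$. Take $\mu(dw):=w\,\nu(dw)$ on $(0,\delta_0]$, and put the remaining mass $1-\mathbf S(0)$ at $0$. ∎

We need three facts about the sets $\mathcal T_k$. They increase with $k$, starting from $\mathcal T_0=\emptyset$ and $\mathcal T_1=\{[0,1)\}$. The parent of a member of $\mathcal T_k$ belongs to $\mathcal T_{k-1}$. Finally, $\mathcal T_k$ has at most $\min(2^i,2^{k-i})$ members of length $2^{-i}$, so

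$$|\mathcal T_k|\le3\cdot2^{k/2}.\tag{2}$$

The next lemma bounds the cost of perturbing scores.

**Lemma 2** *Give each label the p-value $\psi(U,\omega)$, where $U$ is its score and the random element $\omega$ is common to all labels and independent of $(x,t)$. Suppose that:*

- *$\psi(V,\omega)$ is uniform when $V$ is uniform and independent of $\omega$;*
- *for every $a\in[0,1)$ there is a random dyadic interval $J(a,\omega)$ containing both $a$ and $\psi(a,\omega)$, with $\mathbb P\{J(a,\omega)=I\}\le\eta_I$ for all $I$.*

*Then the probability of an uncertain prediction at level $\delta\in(0,1)$ is at most*

$$\mathbf S(\delta)+\frac1\delta\sum_{I\ni\delta}\eta_I\,|I|\,\mu(I).$$

**Proof** An uncertain region contains a label other than $\hat y(x)$, and so requires $\psi(u,\omega)>\delta$. By Lemma 1 it is enough to prove, for each $w\in[0,1)$, that

$$\mathbb P\{\psi(wV,\omega)>\delta\}\le(1-\delta/w)^++\frac1\delta\sum_{I\ni\delta,w}\eta_I|I|,\tag{3}$$

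where the first term is $0$ for $w=0$, and then to integrate against $\mu$.

Let $w\ge\delta$. Since $\psi(V,\omega)$ is uniform, the left side of (3) equals

$$\frac1w\,\mathbb P\{V\le w,\ \psi(V,\omega)>\delta\}=1-\frac\delta w+\frac1w\,\mathbb P\{V>w,\ \psi(V,\omega)\le\delta\}.$$

On the last event $J(V,\omega)$ contains $\delta$ and $w$. Also $\mathbb P\{J(V,\omega)=I\}\le\eta_I|I|$. This gives (3).

Let $w<\delta$. If $\psi(wV,\omega)>\delta$, then $J(wV,\omega)$ contains $wV$, $w$ and $\delta$. Suppose $I$ contains $w$ and $\delta$ and has left end $a$. Then $\mathbb P\{wV\in I\}\le1-a/\delta\le|I|/\delta$, and (3) follows again. ∎

### Proof of Theorem 1

Put $g(x,y):=(\theta-P(y\mid x))^+$. Since $g\ge(\theta-f)^+$, we have $\kappa\ge\mathbb E[((\theta-f)^+)^2]$. As $\mathbb Ef=\theta$, this is positive unless $f=\theta$ a.s. In that case $\kappa=\theta\,\mathbb Eg$, which is positive because $P$ is not degenerate.

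For an object $x$ and a region $\Gamma$, put

$$r:=1_{\{|\Gamma|>1\}}+f(x)-P(\Gamma\mid x)\ge0.$$

Then

$$\sum_{y\in\Gamma}g(x,y)P(y\mid x)\le f(x)(\theta-f(x))^++|\mathbf Y|\,r.\tag{4}$$

For empty $\Gamma$ the left side is $0$. For a singleton, (4) holds because $a\mapsto a(\theta-a)^+$ is 1-Lipschitz on $[0,1]$. For $|\Gamma|>1$ the left side is at most $1$, while $r\ge f(x)\ge1/|\mathbf Y|$.

Work at level $\delta_0$. Let $\upsilon_s$ be the probability of an uncertain prediction in state $s$, and $r_s$ the mean of $r$ in that state, both under $P$. Let $Q$ have density $(1+g/m)/(1+\mathbb Eg/m)$ with respect to $P$. By $r\ge0$ and (4), the $Q$-probability of making no error in state $s$ is at most

$$\frac{\theta+\upsilon_s+(\theta\,\mathbb Eg-\kappa+|\mathbf Y|r_s)/m}{1+\mathbb Eg/m}=\theta+\frac{m\upsilon_s+|\mathbf Y|r_s-\kappa}{m+\mathbb Eg}.\tag{5}$$

The chains under $P$ and $Q$ have the same possible transitions. Choose a closed communicating class reachable from $s_0$, and let $\pi$ and $\pi'$ be its stationary laws under $P$ and $Q$.

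The Markov chain tree theorem, used for memory lower bounds in [9], says that the stationary probability of $s$ is proportional to a sum over the spanning trees directed towards $s$. Each tree contributes the product of its transition probabilities. All trees have the same number of edges, at most $m-1$. Up to a common constant, passing from $P$ to $Q$ multiplies each transition probability by a factor in $[1,1+1/m]$. Hence

$$\pi'_s\le(1+1/m)^{m-1}\pi_s\le e\,\pi_s.$$

The class is entered with positive probability under both distributions. Calibration under $Q$ and (5) therefore give

$$\sum_s\pi'_s\,(m\upsilon_s+|\mathbf Y|r_s)\ge\kappa.$$

Calibration under $P$ gives $\sum_s\pi_sr_s\le\sum_s\pi_s\upsilon_s\le\mathbf P(\delta_0)$. Thus $e(m+|\mathbf Y|)\mathbf P(\delta_0)\ge\kappa$. Since $\mathbf S(\delta_0)=0$, the theorem follows. ∎

### Proof of Theorem 2

*The states.* Fix $N\ge1$. For $1\le k\le N$ and $I\in\mathcal T_k$, put

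$$\ell_{k,I}:=4|\mathcal T_k|+\big\lceil2^k|I|^{1/2}\mu(I)\big\rceil.$$

Each state $s$ has a tree $D(s)$. There are three kinds of state.

- The initial state $h^*$ is a *holding state* of rank $N+1$, with tree $\mathcal T_N$.
- For $1\le k\le N$, $I\in\mathcal T_k$ and a sign $\sigma$, there is a holding state $h(k,I,\sigma)$ of rank $k$, with tree $\{J\in\mathcal T_{k-1}:J\not\subseteq I\}$. The interval $I$ is a cell of this tree, because its parent, if any, lies in $\mathcal T_{k-1}$.
- For the same $k$ and $I$, and integers $|j|<\ell_{k,I}$, there is a *walking state* $(k,I,j)$, with the empty tree.

In state $s$ the p-value is uniform on the cell of $D(s)$ containing the score. The one exception is that in $h(k,I,\sigma)$ a score in $I$ gets a p-value uniform on $I^\sigma$.

By (2), and because $\sum_I|I|^{1/2}\mu(I)=\sum_{i\ge0}2^{-i/2}<3.5$, the number of states is

$$1+\sum_{k=1}^N\sum_{I\in\mathcal T_k}(2\ell_{k,I}+1)\le1+\sum_{k=1}^N88\cdot2^k\le176\cdot2^N.$$

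*The transitions.* Put $H_{N+1}:=A$, where $A\ge1$ will be chosen later, and $H_k:=H_{k+1}|\mathcal T_k|$. At each trial a holding state of rank $k$ is left with probability $1/H_k$.

On leaving a state of rank $1$, go to $h^*$. On leaving a state $h$ of rank $k+1\ge2$, draw $I$ uniformly from $\mathcal T_k$. Go to $(k,I,0)$ if $I\in D(h)$, and to $h^*$ otherwise.

In $(k,I,j)$, an observed score in $I^\pm$ changes $j$ by $\pm1$, and a score outside $I$ changes nothing. If a step brings $j$ back to $0$, go to $h^*$. If it brings $j$ to $\sigma\ell_{k,I}$, go to $h(k,I,-\sigma)$.

*Calibration.* Fix $Q$. Let $q_I$ be the probability under $Q$ that $U\in I$, and put $d_I:=q_{I^+}-q_{I^-}$.

If $q_I=0$ for some $I\in\mathcal T_N$, the chain is a.s. absorbed in a walking state. There it acts as the trivial predictor, so the error frequency tends to $\delta$.

Otherwise $h^*$ is reachable from every state. The stationary law is then proportional to $t(s)$, the expected time spent in $s$ during a cycle between successive entries to $h^*$. In particular, $t(h^*)=A$.

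Let $a_{k,I}^\sigma$ be the probability that a walk started at $(k,I,0)$ ends at $\sigma\ell$, where $\ell=\ell_{k,I}$. Put $\vartheta:=q_{I^+}/q_I$. If $\vartheta=1/2$, then $a^\pm_{k,I}=1/(2\ell)$. Otherwise the gambler's ruin formula gives

$$a^+_{k,I}=\frac{(2\vartheta-1)\vartheta^\ell}{\vartheta^\ell-(1-\vartheta)^\ell},\qquad a^-_{k,I}=\frac{(2\vartheta-1)(1-\vartheta)^\ell}{\vartheta^\ell-(1-\vartheta)^\ell}.$$

In all cases

$$a^+_{k,I}-a^-_{k,I}=2\vartheta-1=d_I/q_I.\tag{6}$$

Let $t_{k,I}$ be the sum of $t(h)$ over holding states $h$ of rank $k+1$ with $I\in D(h)$. The expected number of walks per cycle started at $(k,I,0)$ is $t_{k,I}/(H_{k+1}|\mathcal T_k|)=t_{k,I}/H_k$. Hence

$$t(h(k,I,\sigma))=a^{-\sigma}_{k,I}\,t_{k,I}.\tag{7}$$

Define the *imbalance* of the true label's p-value $p$ at a dyadic interval $J$ as the probability of $p\in J^+$ minus that of $p\in J^-$. In state $s$ it equals $d_J$ if $J\in D(s)$. It equals $\sigma q_J$ if $s=h(k,J,\sigma)$ for some $k$. In every other case it is $0$.

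By (6) and (7), the $t$-weighted sum of the imbalances at $J$ is

$$\sum_{k\le N:\ J\in\mathcal T_k}t_{k,J}\big(d_J+q_J(a^-_{k,J}-a^+_{k,J})\big)=0.$$

So the stationary law of $p$ gives equal mass to the two halves of every dyadic interval, and is uniform. The predictor is perfectly calibrated.

*Performance.* Under $P$ every walk is symmetric. Let $t_k$ be the total expected time per cycle in holding states of rank $k$. By (7),

$$t_k\le t_{k+1}\sum_{I\in\mathcal T_k}\frac1{\ell_{k,I}}\le\frac{t_{k+1}}4.$$

Rank $k+1$ therefore has stationary probability at most $4^{k-N}$. The two states $h(k,I,\pm)$ together have stationary probability at most $4^{k-N}/\ell_{k,I}$.

The expected walking time per cycle is finite and does not depend on $A$. Choose $A$ so large that the walking states have total stationary probability at most $2^{-N}$.

Apply Lemma 2, including in $\omega$ a state drawn from the stationary law. Take $J(a,\omega)$ to be the cell containing $a$, and $\eta_I$ the probability that $I$ is a cell of the current tree. In a holding state of rank $k+1$, every cell $J$ other than the state's own interval lies outside $\mathcal T_k$, and so $|J|\mu(J)\le2^{-k}$. Thus

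$$\begin{aligned}\sum_{I\ni\delta}\eta_I|I|\mu(I)&\le2^{-N}+\sum_{k=0}^N4^{k-N}\Big(2^{-k}+\sum_{I\in\mathcal T_k,\ I\ni\delta}\frac{|I|\mu(I)}{\ell_{k,I}}\Big)\\&\le2^{-N}+\sum_{k=0}^N4^{k-N}2^{-k}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le10\cdot2^{-N}.\end{aligned}$$

For $m\ge352$, take the largest $N$ with $176\cdot2^N\le m$. Then $10\cdot2^{-N}\le3520/m$. For smaller $m$ the trivial predictor satisfies the theorem. ∎

### Proof of Proposition 1

List the dyadic intervals other than $[0,1)$ as $I_1,I_2,\dots$. Divide time into epochs. Epoch $i$ consists, for each $j\le i$, of $\lceil|I_j|^{-i}/i^3\rceil$ blocks of $i$ trials assigned to $I_j$. An *alarm* occurs when all scores in a block fall in its assigned interval.

Use the trivial predictor if the previous epoch had an alarm. Otherwise use the scores as p-values. Three bits suffice: whether the current block has stayed in its interval so far, whether this epoch has had an alarm, and whether the previous epoch had one.

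If $U$ is uniform under $Q$, an alarm in epoch $i$ has probability at most $i^{-2}+i2^{-i}$. If it is not, some $I_j$ has probability $q>|I_j|$. Epoch $i\ge j$ is then free of alarms with probability at most $\exp(-(q/|I_j|)^i/i^3)$.

Both bounds are summable. By the Borel–Cantelli lemma, the predictor eventually always uses the scores in the first case, and eventually always uses the trivial predictor in the second. In both cases the error frequency tends to $\delta$. Under $P$, Lemma 1 gives $\mathbf P\le\mathbf S$, and Theorem 1r of [12] gives equality. ∎

### Proof of Theorem 3

*Step 1: the groups.* On a set of positive measure we have $0<F'<\infty$. Since $F$ is monotone and bounded, there are an integer $L\ge2$ and a set $B\subseteq(0,1-1/L]$ of measure at least $1/L$ such that

$$|\beta'-\beta|/L\le|F(\beta')-F(\beta)|\le L|\beta'-\beta|\qquad(\beta\in B,\ \beta'\in[0,1]).\tag{8}$$

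For $\beta\in B$ we have $1/(4L^3)\le\delta(\beta)\le\delta_0$. The lower bound comes from the objects with $\beta<f\le\beta+1/(2L)$.

Put $\gamma:=1/(40L^4)$ and $M:=16/\gamma^2$, and fix an integer $C>16M^2/\gamma^2$. Let

$$k:=Cb,\qquad\epsilon:=\frac{\gamma^2}{32Lk^2}.$$

Cut $[0,1]$ into $2Lk$ equal intervals. At least $k$ of them meet $B$ in measure at least $1/(4L^2k)$. In each of $k$ such intervals choose points $\beta_j<\beta'_j$ of $B$ at distance at least $1/(5L^2k)$. Put

$$A_j:=\{x:\beta_j<f(x)\le\beta'_j\},\qquad w_j:=\mathbb E[\rho\,1_{A_j}]=\delta(\beta_j)-\delta(\beta'_j).$$

The sets $A_j$ are disjoint, and $\rho\ge1/L$ on them. By (8),

$$w_j\le P(A_j)\le\frac1{2k},\qquad w_j\ge\frac1{5L^4k}=\frac{8\gamma}k.\tag{9}$$

Let $T\ge k$. We assume that

$$\mathbb E\,\mathrm{Unc}_T^\delta/T\le\mathbf S(\delta)+\epsilon\quad\text{at all the levels }\delta(\beta_j),\ \delta(\beta'_j),\tag{10}$$

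and derive a contradiction. Let $\mathcal F_n$ be generated by the examples and random numbers of the first $n$ trials.

*Step 2: consequences of efficiency.* Fix $\beta\in B$. For an object $x$ and a region $\Gamma$, put

$$\varphi:=1-P(\Gamma\mid x),\qquad\varphi_\beta:=\rho(x)1_{\{f(x)>\beta\}},$$

$$r_\beta:=(1-\beta)1_{\{|\Gamma|>1\}}+\varphi-\min(1-\beta,\rho(x)).$$

We claim that

$$r_\beta\ge|f(x)-\beta|\,|\varphi-\varphi_\beta|.\tag{11}$$

Both factors on the right are at most $1$, and $\varphi\ge\rho(x)$ whenever $|\Gamma|\le1$. If $f>\beta$ and $|\Gamma|\le1$, or if $f\le\beta$ and $|\Gamma|>1$, then $r_\beta=|\varphi-\varphi_\beta|$. In the other two cases $r_\beta\ge|f-\beta|$. This proves (11).

Take $x=x_n$ and $\Gamma=\Gamma_n^{\delta(\beta)}$, and write $D_n(\beta):=\mathbb E(|\varphi-\varphi_\beta|\mid\mathcal F_{n-1})$. Split according to whether $|f-\beta|<t$. By (8) and (11), for every $t>0$,

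$$D_n(\beta)\le2Lt+\mathbb E(r_\beta\mid\mathcal F_{n-1})/t.$$

Optimising over $t$ gives $D_n(\beta)^2\le8L\,\mathbb E(r_\beta\mid\mathcal F_{n-1})$.

Exactness gives $\mathbb E\varphi=\delta(\beta)$. Hence $\mathbb Er_\beta=(1-\beta)(\mathbb E\,\mathrm{unc}_n^{\delta(\beta)}-F(\beta))$. By (10) and part 3 of Lemma 1, this has average at most $\epsilon$ over $n\le T$ when $\beta$ is one of the $\beta_j,\beta'_j$. So $a_{n,j}:=D_n(\beta_j)+D_n(\beta'_j)$ satisfies

$$\frac1T\sum_{n=1}^T\mathbb E\,a_{n,j}^2\le32L\epsilon=\frac{\gamma^2}{k^2}.\tag{12}$$

Define random vectors $g_n,h_n\in\mathbb R^k$ by

$$g_{n,j}:=1_{A_j}(x_n)-P(A_j),\qquad h_{n,j}:=\mathrm{err}_n^{\delta(\beta_j)}-\mathrm{err}_n^{\delta(\beta'_j)}-w_j,$$

and put $\bar h_n:=\mathbb E(h_n\mid\mathcal F_{n-1})$. Since $\varphi_{\beta_j}-\varphi_{\beta'_j}=\rho\,1_{A_j}$, we have

$$|\bar h_{n,j}|\le a_{n,j},\qquad\mathbb E(g_{n,j}h_{n,j}\mid\mathcal F_{n-1})\ge(1-P(A_j))w_j-a_{n,j}.$$

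Together with (9) and (12), this gives

$$\sum_{n=1}^T\mathbb E\|\bar h_n\|^2\le\frac{\gamma^2T}k,\qquad\sum_{n=1}^T\mathbb E\langle g_n,h_n\rangle\ge3\gamma T.\tag{13}$$

*Step 3: consequences of exactness.* Put $H:=\sum_{n\le T}h_n$ and

$$\Phi_n:=\mathbb E\Big(\sum_{i=n+1}^Th_i\Bigm|\mathcal F_n\Big),\qquad d_n:=h_n+\Phi_n-\Phi_{n-1}.$$

The $d_n$ are the increments of the martingale $\mathbb E(H\mid\mathcal F_n)$. For each $n$, the vector $\Phi_n$ is a function of the state $s_n$ alone.

The regions are nested, so $h_{n,j}+w_j$ is an indicator, with mean $w_j$. Hence $\mathbb E\|h_n\|^2\le1$. By exactness under $P$, the $h_n$ are centred and uncorrelated. Therefore

$$\sum_{n=1}^T\mathbb E\|d_n\|^2=\mathbb E\|H\|^2\le T.\tag{14}$$

For $|\eta|<1$, apply exactness to the distribution with density $1+\eta(1_{A_j}-P(A_j))$ with respect to $P$. It gives

$$\mathbb E\Big[H_j\prod_{n\le T}(1+\eta g_{n,j})\Big]=0.$$

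Differentiate at $\eta=0$, as in the proof of the Cramér–Rao inequality, to obtain $\sum_n\mathbb E\,g_{n,j}H_j=0$. The vector $g_n$ is $\mathcal F_n$-measurable and has mean zero given $\mathcal F_{n-1}$. So $\mathbb E\,g_{n,j}H_j=\mathbb E\,g_{n,j}d_{n,j}$, and

$$\sum_{n=1}^T\mathbb E\langle g_n,d_n\rangle=0.\tag{15}$$

*Step 4: the state is correlated with recent objects.* Split the $T$ trials into at most $2T/k$ consecutive blocks of length at most $k$. For a block $(n_0,n_1]$ put

$$G:=\sum_{n_0<n\le n_1}g_n,\qquad\Delta:=\Phi_{n_0}-\Phi_{n_1}=\sum_{n_0<n\le n_1}(h_n-d_n).$$

The $h_n$ are mutually orthogonal, and so are the $d_n$. By (14),

$$\sum_{\text{blocks}}\mathbb E\|\Delta\|^2\le4T.\tag{16}$$

The quantity $\mathbb E\langle g_i,h_n-d_n\rangle$ is $0$ for $i>n$ and equals $\mathbb E\langle g_i,\bar h_n\rangle$ for $i<n$. Within a block, $\mathbb E\|\sum_{n_0<i<n}g_i\|^2\le k$. By (13), (15) and the Cauchy–Schwarz inequality,

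$$\sum_{\text{blocks}}\mathbb E\langle G,\Delta\rangle\ge3\gamma T-\sqrt{kT}\sqrt{\gamma^2T/k}=2\gamma T.$$

Let $\Delta'$ be $\Delta$ with each coordinate clipped to $[-M,M]$. Young's inequality gives

$$|G_j|\,|\Delta_j-\Delta'_j|\le\frac{|G_j|\,|\Delta_j|^{3/2}}{\sqrt M}\le\frac{G_j^4+3\Delta_j^2}{4\sqrt M}.$$

By (9), $G_j$ is a centred binomial variable with variance at most $1/2$, so $\mathbb EG_j^4\le2$. Summing over $j$ and over blocks, and using (16), we see that clipping costs at most $4T/\sqrt M=\gamma T$. Thus

$$\sum_{\text{blocks}}\mathbb E\langle G,\Delta'\rangle\ge\gamma T.\tag{17}$$

*Step 5: counting states.* For a given block, $\Delta'$ is a function of $(s_{n_0},s_{n_1})$. It therefore takes values in a fixed set of at most $4^b$ vectors in $[-M,M]^k$.

Fix one such vector $v$. As the $A_j$ are disjoint, $\langle G,v\rangle$ is a sum of at most $k$ independent centred variables, each confined to an interval of length $2M$. Hoeffding's lemma gives $\mathbb E\exp(\lambda\langle G,v\rangle)\le\exp(\lambda^2kM^2/2)$. Summing over $v$ and applying Jensen's inequality, we get

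$$\mathbb E\langle G,\Delta'\rangle\le\inf_{\lambda>0}\Big(\frac{b\ln4}\lambda+\frac{\lambda kM^2}2\Big)\le2M\sqrt{kb}.$$

With (17) this yields $\gamma\le4M\sqrt{b/k}=4M/\sqrt C$, contrary to the choice of $C$.

So (10) fails for every $T\ge Cb$. This proves the first assertion with $c:=\gamma^2/(32LC^2)$, which is smaller than both $1/C$ and $1/(4L^3)$.

The $2k$ levels in (10) do not depend on $T$, so one of them violates (10) for infinitely many $T$. At that level, Fatou's lemma gives

$$\mathbf P(\delta)\ge\limsup_T\mathbb E\,\mathrm{Unc}_T^\delta/T\ge\mathbf S(\delta)+c/b^2.\qquad∎$$

### Proof of Theorem 4

We analyse the predictor of §4.

*One counter.* For $\vartheta\in[0,1]$, let $\lambda_{r,\vartheta}$ be the law on $\{0,\dots,r-1\}$ with weights proportional to $\vartheta^K(1-\vartheta)^{r-1-K}$, where $0^0:=1$. Let $K\sim\lambda_{r,\vartheta}$, let $\xi$ be an independent Bernoulli$(\vartheta)$ digit, and put $j:=K+\xi$.

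Each pair $(K,\xi)$ has probability proportional to $\vartheta^j(1-\vartheta)^{r-j}$. There are two pairs for each $j$ with $0<j<r$, and one pair for each of $j=0$ and $j=r$. This has two consequences.

First, consider a warm-up step. Conditionally on moving to $r+1$, the new value of $K$ has law $\lambda_{r+1,\vartheta}$. Conditionally on moving to $r-1$, it has law $\lambda_{r-1,\vartheta}$.

Second, consider an ordinary step, with $r=\ell_I$. Given $j$, the new value of the counter has the same conditional law as the old one, and the output is a fair digit independent of the new value. So the new value has law $\lambda_{r,\vartheta}$, and the output is fair and independent of it.

*Exactness.* Fix $Q$. If the score has probability $0$ of falling in some $I\in\mathcal T_N$, the warm-up never ends. The predictor is then trivial, and its p-values are independent and uniform.

Otherwise let $\vartheta_I$ be the conditional probability under $Q$ of $U\in I^+$ given $U\in I$. Call the product of the laws $\lambda_{\ell_I,\vartheta_I}$ the *equilibrium*. The warm-up ends a.s., since each of its steps increases $r$ with probability at least $1/2$.

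Different counters are initialised from different examples. So, by the first consequence, the counters are in equilibrium at the end of the warm-up, conditionally on the whole history of $r$. This history determines the duration of the warm-up. The p-values issued during the warm-up are fresh random numbers.

We claim that a trial which starts in equilibrium ends in equilibrium, and produces a uniform p-value independent of the new state. We prove the following statement for each interval $I$ of positive probability, by induction from the cells of $\mathcal T_N$ upwards. Given $U\in I$, the updated counters of the intervals contained in $I$ are in equilibrium, and the digits of the p-value after the first $\log_2(1/|I|)$ are independent, fair, and independent of these counters.

For a cell this is immediate. For $I\in\mathcal T_N$, condition on the triple $(K,\xi,\zeta)$ at $I$. The induction hypothesis applies to the half containing $U$, and the counters in the other half are untouched. So the lower counters and the later digits have the required joint law, whatever the triple. They are therefore independent of the output and new value of the counter at $I$, and those two are covered by the second consequence.

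Taking $I=[0,1)$ proves the claim. By induction on trials, every p-value is uniform given the earlier ones. Hence the predictor is exact.

*Performance.* Under $P$ all $\vartheta_I$ equal $1/2$, so the equilibrium is uniform. After the warm-up the chain is irreducible: any one counter can move to a neighbouring value while the others stay put, since a counter does not move when $\zeta=\xi$.

Apply Lemma 2 with the state drawn from equilibrium. Let $J(a,\omega)$ be the first interval at which a digit of $a$ is changed, or the cell containing $a$ if no digit is changed. Whatever its input, the counter of $I$ changes the digit with probability $1/(2\ell_I)$. We may therefore take $\eta_I=1/\ell_I$ for $I\in\mathcal T_N$, $\eta_I=1$ for cells, and $\eta_I=0$ otherwise.

The cell containing $\delta$ contributes at most $2^{-N}$ to the sum in Lemma 2. An interval $I\in\mathcal T_N$ is not in $\mathcal T_{N-c_I}$, so $|I|\mu(I)\le2^{c_I-N}$. The number $c_I$ strictly increases on passing to the parent. Hence

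$$\sum_{I\in\mathcal T_N,\ I\ni\delta}\frac{|I|\mu(I)}{\ell_I}\le2^{-N}\sum_{i\ge1}2^{-i}=2^{-N},$$

and $\mathbf P(\delta)\le\mathbf S(\delta)+2^{1-N}/\delta$.

*Memory.* By (2), the counters occupy

$$\sum_{I\in\mathcal T_N}2c_I=2\sum_{k=1}^N|\mathcal T_k|\le21\cdot2^{N/2}\tag{18}$$

bits. The warm-up also stores $r$ and the index of the current interval, which take at most $3N+2$ bits. The total is at most $26\cdot2^{N/2}$.

For $b\ge37$, take the largest $N$ with $26\cdot2^{N/2}\le b$. Then $2^{1-N}\le2704/b^2$. For smaller $b$ the trivial predictor satisfies the theorem. ∎

If $f$ takes finitely many values, then $\mathbf S$ is piecewise linear, $\mu$ has finite support, and $|\mathcal T_k|=O(k)$. The left side of (18) is then $O(N^2)$, which justifies the remark at the end of §3.
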